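\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Nt}{\tilde{\mathcal{N}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}

\title{Greedy Explanations for Monotonic Neural Networks:\\ A Counterexample and a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abductive and contrastive explanations are sets of input features that suffice to preserve or to change a prediction. The main theorem of El Harzli, Cuenca Grau and Horrocks (IJCAI 2023) states that a greedy algorithm finds smallest explanations of both kinds for every neural network with non-negative weights and continuous non-decreasing activations. In this paper, we show that the theorem is false, so it cannot be proved at its stated strength. A ReLU network with three inputs and two hidden units refutes it, and the underlying problems are NP-hard for every non-affine activation in the class. We then give a short proof, without gradients, that the algorithm is correct when the network computes a strictly increasing function of an additive model. For smooth networks with positive partial derivatives and at least three inputs, this hypothesis is also necessary for correctness on all domains and thresholds.
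\end{abstract}

\section{Introduction}

Neural networks are often deployed where their predictions must be justified, and this has led to notions of explanation with a precise logical meaning. An \emph{abductive explanation} is a set of features whose current values force the prediction, and a \emph{contrastive explanation} is a set of features whose values can be altered so as to overturn it \cite{shih,ignatiev,barcelo}. The \emph{Minimum Sufficient Reason} (MSR) and \emph{Minimum Change Required} (MCR) queries ask whether an explanation of the respective kind exists within a given size bound.

For ReLU networks over Boolean inputs, MCR is NP-complete and MSR is $\Sigma_2^p$-complete \cite{barcelo}. In contrast, smallest explanations can be found by sorting the features for linear classifiers \cite{barcelo,linear} and for additive models whose components have known extreme values \cite{additive}. For monotonic classifiers, subset-minimal explanations are computable in polynomial time \cite{monotonic}.

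El Harzli, Cuenca Grau and Horrocks \cite{ech} studied cardinality-minimal explanations for monotonic networks. They proved that both queries are NP-complete when step activations are allowed. Their main result \cite[Theorems 3 and 4]{ech} states that sorting again yields smallest explanations if the activations are \emph{admissible}, a class that includes ReLU and sigmoid. Their argument proceeds by induction on the layers and uses integrated gradients.

Our aim was to simplify that argument, but the statement is false. Consider the classifier
\[
\relu(z_1)+2\relu(z_2+z_3-1)\ \geq\ 2
\]
at the input $(0,0,0)$. Only feature $1$ raises the left-hand side on its own, so the algorithm selects it first. It then needs both remaining features and returns $\{1,2,3\}$, although $\{2,3\}$ already changes the prediction. We are not aware of an earlier correction.

We next show that no polynomial-time algorithm can take its place unless $\mathrm{P}=\mathrm{NP}$. For ReLU this takes a few lines, which also reprove the two NP-completeness theorems of \cite{ech}. A second reduction covers every non-affine admissible activation. Finally, we prove the algorithm correct for \emph{strictly additive} networks, and we show that this hypothesis cannot be weakened for smooth networks with positive partial derivatives.

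The closest earlier work is by Cooper and Marques-Silva \cite{cooper}. For classifiers that threshold a sum of cost functions, they show that smallest explanations are tractable for sums of unary functions and become intractable once a non-modular function is also allowed. Our second reduction is a counterpart of that result for networks with a single activation and non-negative weights. Without monotonicity, Refaeli et al.\ \cite{refaeli} obtain $\Sigma_2^p$-hardness for neural models with interactions of constant order. Our correctness proof is the sorting argument of \cite{barcelo,linear,additive}. Its converse uses a separability criterion from economics, due to Leontief and Sono (see \cite{leontief,goldman}), which we prove in full. The only result used without proof is the NP-completeness of VERTEX-COVER and CLIQUE \cite{karp}.

\section{Preliminaries and Background}

In this section, we recall the setting of \cite{ech} and state the claim under examination.

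\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$ and compare vectors component-wise. A set $S\subseteq[n]$ has complement $\overline S$ and characteristic vector $\one_S$, and we put $\zero=\one_\emptyset$, $\one=\one_{[n]}$ and $\e_i=\one_{\{i\}}$. The vector $\x^{S|\y}$ agrees with $\y$ on $S$ and with $\x$ elsewhere.

\paragraph{Fully-Connected Networks.}
A fully-connected network (FCN) $\N$ computes a function $\Nt:\R^n\to\R$ by composing layers $\z\mapsto\sigma^\ell(\mathbf W^\ell\z+\mathbf b^\ell)$, where the activation $\sigma^\ell$ acts on each component. Its prediction is $\N(\z)=\mathrm{cls}(\Nt(\z))$ for a non-decreasing function $\mathrm{cls}:\R\to\{0,1\}$. We say that $\N$ has \emph{threshold} $t$ if $\mathrm{cls}(s)=1$ exactly when $s\geq t$.

Following \cite{ech}, we call an activation \emph{admissible} if it is non-decreasing, continuous, and almost everywhere differentiable; an example is $\relu(s)=\max(0,s)$. We call an FCN admissible if it has admissible activations and non-negative weights, in which case $\Nt$ and $\N$ are non-decreasing on $\R^n$. Biases may have either sign. In complexity statements, parameters are rational, and activations can be evaluated to any given number of bits in polynomial time.

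\paragraph{Explainability Queries and Explanations.}
Inputs range over a \emph{bounded domain}, that is, a set $\Delta\subseteq\R^n$ containing vectors $\mathbf l,\mathbf u$ with $\mathbf l\leq\x\leq\mathbf u$ for all $\x\in\Delta$. For $\x\in\Delta$, a set $S$ is a \emph{contrastive explanation} if $\N(\x^{S|\y})\neq\N(\x)$ for some $\y\in\Delta$. It is an \emph{abductive explanation} if $\N(\x^{\overline S|\y})=\N(\x)$ for all $\y\in\Delta$. Given $\N$, $\x$ and $k$, MCR asks for the existence of a contrastive explanation of size at most $k$, and MSR asks the same for abductive explanations.

If an admissible $\N$ has $\N(\mathbf l)=\N(\mathbf u)$, then no set is contrastive and the empty set is abductive. We exclude this trivial case throughout. Put $\x'=\mathbf l$ if $\N(\x)=1$ and $\x'=\mathbf u$ otherwise, so that $\N(\x')\neq\N(\x)$. The following observation is standard \cite{monotonic}.

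\begin{lemma}\label{lem:corner}
Let $\N$ be admissible. A set $S$ is a contrastive explanation for $\x$ if and only if $\N(\x^{S|\x'})\neq\N(\x)$, and it is an abductive explanation for $\x$ if and only if $\N((\x')^{S|\x})\neq\N(\x')$.
\end{lemma}

\begin{proof}
We have $\x^{S|\mathbf l}\leq\x^{S|\y}\leq\x^{S|\mathbf u}$ for all $\y\in\Delta$. Hence, if some $\y$ changes the prediction, then so does $\x'$, which proves the first claim. Next, $S$ is abductive exactly when $\overline S$ is not contrastive, that is, when $\x^{\overline S|\x'}=(\x')^{S|\x}$ receives the prediction of $\x$ rather than that of $\x'$.
\end{proof}

\paragraph{The Greedy Algorithm.}
Algorithm~\ref{alg:greedy} restates both procedures of \cite{ech}. The \emph{contrastive call} is $\textsc{Greedy}(\x,\x')$ and the \emph{abductive call} is $\textsc{Greedy}(\x',\x)$. By Lemma~\ref{lem:corner}, each returns an explanation of its kind. The claim in \cite[Theorems 3 and 4]{ech} is that these explanations are cardinality-minimal for every admissible FCN, bounded domain and input.

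\begin{algorithm}[ht]
\caption{$\textsc{Greedy}(\p,\q)$, after \cite{ech}.}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE Compute $c_j\gets\Nt(\p^{\{j\}|\q})$ for each $j\in[n]$.
\STATE List the features by descending $c_j$ if $\N(\p)=0$ and by ascending $c_j$ otherwise, breaking ties arbitrarily.
\STATE Return the shortest prefix $S$ of the list with $\N(\p^{S|\q})\neq\N(\p)$.
\end{algorithmic}
\end{algorithm}

\section{Non-Minimality and Intractability for Admissible Networks}

In this section, we refute the claim and then show that the queries themselves are hard. All three results hold both for $\Delta=\{0,1\}^n$ and for $\Delta=[0,1]^n$.

\begin{theorem}\label{th:counter}
For each $n\geq3$, there is an admissible ReLU FCN with two hidden units on which the contrastive call for $\x=\zero$ and the abductive call for $\x=\one$ return all $n$ features, however ties are broken. In both cases, an explanation of size $2$ exists.
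\end{theorem}

\begin{proof}
Take threshold $n-1$ and
\[
\Nt(\z)=\relu(z_1+\cdots+z_{n-2})+(n-1)\relu(z_{n-1}+z_n-1).
\]
This sum is non-negative, so a ReLU in the output layer leaves it unchanged. On Boolean vectors the first summand is at most $n-2$, and hence $\N(\one_S)=1$ exactly when $S\supseteq\{n-1,n\}$. By Lemma~\ref{lem:corner}, the set $\{n-1,n\}$ is an explanation in both cases. Both calls are $\textsc{Greedy}(\zero,\one)$, which finds $c_1=\cdots=c_{n-2}=1$ and $c_{n-1}=c_n=0$. It therefore lists features $n-1$ and $n$ last and returns $[n]$.
\end{proof}

The error originates in \cite[Lemma 1]{ech}, which asserts that all gradients of $\Nt$ are multiples of one vector $(B_1,\ldots,B_n)$. Its inductive step sets $B_i=B_i^j$, although the right-hand side depends on the hidden unit $j$. For $n=3$, our network has gradient $(1,0,0)$ at $\frac14\one$ and gradient $(1,2,2)$ at $\frac34\one$.

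There is also an independent gap concerning ties. The proof of \cite[Theorem 3]{ech} cancels from an inequality a factor that may be zero. For the single unit $\relu(z_1+2z_2+2z_3-3)$ with threshold $1$, the call $\textsc{Greedy}(\zero,\one)$ finds $c_1=c_2=c_3=0$. If it lists feature $1$ first, then it returns three features, whereas $\{2,3\}$ suffices.

\begin{theorem}\label{th:relu}
MCR and MSR are NP-complete for two-layer ReLU FCNs with weights in $\{0,1\}$.
\end{theorem}

\begin{proof}
For membership, guess $S$ and apply Lemma~\ref{lem:corner}. For hardness, we reduce from VERTEX-COVER, which asks whether a graph $([n],E)$ with $E\neq\emptyset$ has a set of at most $k$ vertices meeting every edge. Take threshold $1$ and
\[
\Nt(\z)=\sum_{\{i,j\}\in E}\relu(z_i+z_j-1).
\]
Then $\Nt(\one_{\overline S})$ counts the edges that $S$ misses. By Lemma~\ref{lem:corner}, the contrastive explanations for $\one$ are exactly the vertex covers, and so are the abductive explanations for $\zero$.
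\end{proof}

The membership argument applies to every monotonic Boolean function that can be evaluated in polynomial time, so we also recover \cite[Theorems 1 and 2]{ech}. We now show that hardness does not depend on the choice of ReLU.

\begin{theorem}\label{th:all}
Fix an admissible activation $\sigma$ that is not affine. Then MCR and MSR are NP-hard for two-layer admissible FCNs that use $\sigma$ in both layers.
\end{theorem}

\begin{proof}
There are rationals $\beta$ and $h>0$ with
\[
\delta:=\sigma(\beta+2h)-2\sigma(\beta+h)+\sigma(\beta)\neq0.
\]
Otherwise, $\sigma$ would be affine on each grid $\frac1m\mathbb Z$, hence on $\mathbb Q$, and by continuity on $\R$. Put $\alpha=\sigma(\beta+h)-\sigma(\beta)$. Monotonicity gives $\alpha\geq0$ and $\alpha+\delta\geq0$. For $r,s\in\{0,1\}$ we have
\begin{equation}\label{eq:gadget}
\sigma(\beta+hr+hs)=\sigma(\beta)+\alpha(r+s)+\delta rs.
\end{equation}

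We reduce from CLIQUE, which asks whether a graph $G$ on $[n]$ has $k$ pairwise adjacent vertices. We may assume that $2\leq k<n$ and that $G$ has at least $\binom k2$ edges. Let $H$ be $G$ if $\delta>0$, and the complement of $G$ if $\delta<0$. Write $d_i$ for the degree of $i$ in $H$, and $e_H(S)$ for the number of edges of $H$ inside $S$. Define
\[
F(\z)=\sum_{\{i,j\}\in E(H)}\sigma(\beta+hz_i+hz_j)+\sum_{i=1}^n(n^2-d_i)\,\sigma(\beta+hz_i).
\]
All weights are non-negative, and \eqref{eq:gadget} gives $F(\one_S)=F(\zero)+\alpha n^2|S|+\delta e_H(S)$. Put
\[
T=F(\zero)+\alpha n^2k+\max(\delta,0)\tbinom k2 .
\]
If $|S|=k$, then $T-F(\one_S)$ equals $|\delta|$ times the number of pairs in $S$ that are non-adjacent in $G$. Thus a $k$-clique $S$ has $F(\one_S)=T$. If there is no $k$-clique, then $F(\one_S)\leq T-|\delta|$ whenever $|S|=k$, and by monotonicity whenever $|S|\leq k$. In either case, $F(\zero)\leq T-|\delta|$ and $F(\one)\geq T$. For $\delta>0$ this follows from $1\leq\binom k2\leq e_H([n])$, and for $\delta<0$ it follows from $\alpha\geq|\delta|$, $k<n$ and $e_H([n])\leq n^2$.

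It remains to add the output unit. Fix rationals $a<a'$, $t$ and $w$, depending only on $\sigma$, with $\sigma(a)<t<\sigma(a')$ and $w|\delta|\geq a'-a+1$. The number $T$ is a combination of $\sigma(\beta)$, $\sigma(\beta+h)$ and $\sigma(\beta+2h)$ with integer coefficients of size $O(n^3)$. We can therefore find in polynomial time a rational $b$ with $a'\leq wT+b\leq a'+1$. Let $\Nt=\sigma(wF+b)$, with threshold $t$. This network predicts $1$ where $F\geq T$ and $0$ where $F\leq T-|\delta|$. Hence $\N(\zero)=0$ and $\N(\one)=1$, and $G$ has a $k$-clique exactly when $\N(\one_S)=1$ for some $S$ with $|S|\leq k$. By Lemma~\ref{lem:corner}, this is the MCR query for $\zero$ and the MSR query for $\one$.
\end{proof}

\section{Recovering Tractability of MCR and MSR}

The reductions above exploit interactions between pairs of features. In this section, we obtain a correct theorem by restricting such interactions.

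\begin{definition}
An admissible FCN $\N$ is \emph{additive} if
\begin{equation}\label{eq:additive}
\Nt(\z)=\varphi\bigl(g_1(z_1)+\cdots+g_n(z_n)\bigr)\qquad\text{for all }\z\in\R^n,
\end{equation}
where each $g_i$ is non-decreasing and $\varphi$ is non-decreasing on the range of the sum. It is \emph{strictly additive} if there is such a representation with $\varphi$ strictly increasing.
\end{definition}

\subsection{Properties of Additive Networks}

An admissible network is additive if its hidden activations are affine, or if each hidden unit depends on one feature only. It is also additive, at any depth, if $\mathbf W^1$ has rank one, since $\Nt$ is then a non-decreasing function of one non-negative linear form. The same holds for a continuously differentiable $\Nt$ whose gradients are all multiples of one non-negative vector, which is the property asserted in \cite[Lemma 1]{ech}.

The following classical criterion \cite{leontief,goldman} is needed only for our converse, Theorem~\ref{th:converse}.

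\begin{lemma}\label{lem:separable}
Let $n\geq3$, and let $f:\R^n\to\R$ have continuous positive partial derivatives $f_1,\ldots,f_n$. Suppose that, for all $i\neq j$, the ratio $r_{ij}=f_i/f_j$ depends only on $z_i$ and $z_j$. Then $f$ has the form \eqref{eq:additive} with $\varphi$ and all $g_i$ strictly increasing.
\end{lemma}

\begin{proof}
Let $i,j,m$ be distinct. Since $r_{jm}$ does not depend on $z_i$, we have $r_{im}(s\e_i)=r_{ij}(s\e_i)f_j(\zero)/f_m(\zero)$. Thus the positive continuous function $\gamma_i(s)=r_{ij}(s\e_i)f_j(\zero)$ is the same for every $j\neq i$. If $z_m=0$, then
\[
r_{ij}(\z)=\frac{r_{im}(\z)}{r_{jm}(\z)}=\frac{r_{im}(z_i\e_i)}{r_{jm}(z_j\e_j)}=\frac{\gamma_i(z_i)}{\gamma_j(z_j)}.
\]
The first and last expressions do not depend on $z_m$, so they agree for all $\z$.

Put $g_i(s)=\int_0^s\gamma_i$ and pass to the coordinates $y_i=g_i(z_i)$, which range over a product of open intervals. In these coordinates the partial derivatives of $f$ are $f_i/\gamma_i$, which are positive and equal to one another. Hence $f$ is constant on each of the convex slices $\sum_iy_i=s$. Its value $\varphi(s)$ on that slice satisfies $\varphi'>0$.
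\end{proof}

\subsection{Correctness of the Greedy Algorithm}

We can now state the corrected form of \cite[Theorems 3 and 4]{ech}. One argument covers both kinds of explanation.

\begin{theorem}\label{th:correct}
If $\N$ is strictly additive, then both calls of Algorithm~\ref{alg:greedy} return cardinality-minimal explanations, for every bounded domain and input and however ties are broken. If $\N$ is additive, then the same holds when Line 2 lists the features by descending weight $w_j=|g_j(q_j)-g_j(p_j)|$.
\end{theorem}

\begin{proof}
In both calls, $\p\leq\q$ if $\N(\p)=0$, and $\p\geq\q$ otherwise. Put $\eta=1$ in the first case and $\eta=-1$ in the second, and let $s_0=\sum_ig_i(p_i)$. Then
\[
\Nt(\p^{S|\q})=\varphi\Bigl(s_0+\eta\sum_{j\in S}w_j\Bigr).
\]
If $S$ changes the prediction, then so does every set of at least the same total weight, and in particular the first $|S|$ features in descending order of weight. The shortest successful prefix is therefore cardinality-minimal by Lemma~\ref{lem:corner}. If $\varphi$ is strictly increasing, then $c_j=\varphi(s_0+\eta w_j)$ shows that the original Line 2 already sorts by descending weight.
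\end{proof}

Both versions need $O(n)$ evaluations of $\Nt$, $\N$ or the $g_j$, and one sort. In particular, affine activations give tractable queries, so Theorem~\ref{th:all} covers exactly the hard admissible activations unless $\mathrm P=\mathrm{NP}$.

The claim in \cite{ech} allows any bounded domain and any threshold. Our last result shows that, for smooth networks with positive partial derivatives, a guarantee of this generality forces strict additivity. It applies, for instance, to all networks with positive weights and sigmoid, $\tanh$ or softplus activations.

\begin{theorem}\label{th:converse}
Let $\N$ be admissible with $n\geq3$ inputs, and let $\Nt$ have continuous positive partial derivatives on $\R^n$. The contrastive call returns a cardinality-minimal explanation for every bounded domain, threshold and input if and only if $\N$ is strictly additive. The same holds for the abductive call.
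\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:correct}. Suppose that $\N$ is not strictly additive, and write $f=\Nt$. By Lemma~\ref{lem:separable}, there are distinct $i,j,m$ and points $\p$ and $\p'=\p+\tau\e_m$, with $\tau>0$, such that $r_{ij}(\p)\neq r_{ij}(\p')$. After exchanging $i$ and $j$ if necessary, choose $\rho$ with $r_{ij}(\p)>\rho>r_{ij}(\p')>0$. Since $f(\p')>f(\p)$, first-order expansion at $\p$ and $\p'$ gives, for small $\varepsilon>0$,
\begin{gather}
f(\p')>f(\p+\varepsilon\e_i)>f(\p+\rho\varepsilon\e_j)>f(\p),\label{eq:order}\\
f(\p'+\varepsilon\e_i)<f(\p'+\rho\varepsilon\e_j)=:t.\label{eq:reverse}
\end{gather}
Let $\q=\p'+\varepsilon\e_i+\rho\varepsilon\e_j$, and take threshold $t$ and domain $\{\z:\p\leq\z\leq\q\}$. Then $\N(\p)=0$ and $\N(\q)=1$. The contrastive call for $\p$ and the abductive call for $\q$ are both $\textsc{Greedy}(\p,\q)$. Features outside $\{m,i,j\}$ have score $f(\p)$, so by \eqref{eq:order} the list begins with $m,i,j$. By \eqref{eq:reverse}, the set $\{m,j\}$ changes the prediction, while $\{m,i\}$ and its subsets do not. The algorithm thus returns three features where two suffice.
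\end{proof}

\section{Discussion and Further Implications}

Two further conclusions are drawn in \cite[Section 5]{ech} from the tractability claim. The first is that one can efficiently decide whether every contrastive explanation has size at least $k$, a query called D-ROBUST. Up to a shift of $k$ by one, this is the complement of MCR. By Theorem~\ref{th:all}, it is coNP-hard for each non-affine admissible activation.

The second is that, unless $\mathrm P=\mathrm{NP}$, monotonic step networks cannot be efficiently rewritten with admissible activations. Over Boolean inputs and rational parameters, such a rewriting does exist. After clearing denominators, each step unit tests whether an integer-valued affine form $s$ of its inputs is non-negative. The admissible activation $\min(1,\max(0,s+1))$ gives the same output.

The sets computed in the experiments of \cite{ech} remain valid explanations by Lemma~\ref{lem:corner}. Those of size at most two are also cardinality-minimal: if any single feature changes the prediction, then so does the first feature in the list. Larger outputs carry no such guarantee, and by Theorem~\ref{th:counter} they need not even be subset-minimal. We have not rerun those experiments.

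\section{Conclusion and Future Work}

In this paper, we have shown that the tractability theorem of \cite{ech} is false, and that the hardness established there for step activations extends to every non-affine admissible activation. The greedy algorithm is correct for strictly additive networks by an elementary sorting argument, and for smooth networks with positive partial derivatives this is the exact scope of its general guarantee. Our converse does not cover ReLU networks or correctness on one fixed domain, and we leave these two characterisations open.

\end{document}
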